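\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cK{\mathcal{K}}
\def\cV{\mathcal{V}}
\def\sA{\mathsf{A}}
\def\eps{\varepsilon}
\def\wt{\widetilde}

\title{\Large\bf Robust Mean Square Stability of Open Quantum Stochastic Systems with Matched Rough Hamiltonian Perturbations of Sublinear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open quantum harmonic oscillators with linear system-field coupling and an uncertain Hamiltonian. Sichani, Vladimirov and Petersen proved that such a system is mean square stable if the commutators of the perturbation with the system variables obey a quadratic bound compatible with a linear matrix inequality. We show that stability survives, with an arbitrarily small loss in the decay rate, when a second perturbation of any size and with no smoothness is added. It suffices that this operator grows like a power less than one of the system variables and is matched to the coupling. Matching is automatic if the coupling matrix has full column rank. In that case, a stable oscillator tolerates every bounded perturbation, and the bound on its asymptotic second moments depends on the perturbation only through its norm. Examples show that stability can fail for linear growth or without matching, and that the norm bound does not extend to moments of order higher than two.
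\end{abstract}

\noindent{\bf Keywords:} open quantum stochastic system, rough Hamiltonian perturbation, Weyl quantization, Schatten norm, robust mean square stability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Weyl quantization \cite{F} represents a Hamiltonian as a superposition of unitary harmonics $\re^{i\lambda^{\rT}X}$ of the vector $X$ of system variables. In a quantum stochastic differential equation (QSDE) \cite{HP}, the Hamiltonian acts through its commutator with $X$, which multiplies each harmonic by its spatial frequency $\lambda$. A perturbation of small amplitude with a fine spatial structure can therefore produce a very large drift, or one which is not an operator at all. The aim of this paper is to establish stability when part of the uncertainty is known only through its amplitude.

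Robust mean square stability under Hamiltonian uncertainty has been studied by small gain \cite{PUJ}, Popov \cite{JPU,P} and risk-sensitive \cite{VP} methods. The closest work is that of Sichani, Vladimirov and Petersen \cite{SVP}. Their Theorem~1 gives stability for a set $\cU$ of Weyl quantized perturbations, which is specified by a quadratic bound on the commutators and a linear matrix inequality (LMI). The first-order response of the invariant state to Weyl perturbations was later computed in \cite{VPJ}. For the quantum Fokker-Planck equation, invariant states were obtained for small smooth perturbations of the harmonic potential in \cite{AGG}, and for twice differentiable perturbations whose derivative grows like a power less than one in \cite{AFN}. General moment estimates for unbounded generators \cite{CF,GMR,vL} start from an inequality for the generator applied to a reference operator. The stability and moment criteria in these works all require control of commutators or derivatives of the Hamiltonian.

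In the present paper, the set $\cU$ is enlarged to $\cU+\cK$, where no bound is imposed on the commutators or on the size of the elements of $\cK$. An operator $K$ belongs to $\cK$ if $K(1+X^{\rT}X)^{-1/2}$ is in a Schatten class of finite order and $K$ satisfies a matching condition. The first requirement holds for any growth exponent $\beta<1$. The second holds for every $K$ if the coupling matrix has full column rank. Theorem~\ref{thm:main} proves well-posedness of the master equation and mean square stability on $\cU+\cK$, with an estimate which reduces to that of \cite{SVP} for $K=0$. The enlargement is strict for every stable nominal system. For perturbations in $\cK$, stability of the nominal system is necessary as well as sufficient (Theorem~\ref{thm:iff}). For coupling of full column rank, a bounded perturbation of norm $\kappa$ raises the asymptotic bound by $O(\kappa(1+\kappa)\log(2+\kappa))$, whatever its frequency content (Theorem~\ref{thm:bounded}).

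The underlying idea is classical. For a diffusion whose drift is the divergence of a bounded antisymmetric matrix, the derivative can be moved to the density, and estimates of Nash type \cite{N} hold without smoothness \cite{O,QX}. The noncommutative dissipation used here is related to the $L^p$ Dirichlet forms of \cite{OZ} and the quantum de Bruijn identity \cite{KS}. A quantum perturbation, however, can act across arbitrarily large distances in phase space, and the second moment turns out to be the last one which its norm controls. We reach this moment by adding a Schatten norm of a weighted density operator to the quadratic functional of \cite{SVP}.

The paper is arranged as follows. Sections~\ref{sec:not} and \ref{sec:sys} fix the notation and the notion of a solution. Section~\ref{sec:pert} specifies the perturbations. Sections~\ref{sec:fun} and \ref{sec:diss} introduce the weighted functionals and prove their dissipation inequality. Section~\ref{sec:stab} contains the stability theorems, and Section~\ref{sec:ver} shows how to check their hypotheses. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:conc} concludes.

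%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NOTATION}\label{sec:not}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Vectors are columns. The transpose $(\cdot)^{\rT}$ rearranges operator entries without changing them, and $(\cdot)^\dagger$ is the operator adjoint. The commutator of an operator with a matrix of operators is taken entrywise. The brackets $\langle\cdot,\cdot\rangle$ denote the Frobenius or Hilbert space inner product. We write $\|\cdot\|_q$ for the Schatten norm of order $q$, so that $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ is the operator norm. In addition to H\"older's inequality and duality, two standard facts \cite{Mc,S} are used.
\begin{itemize}
\item[(S1)] If $\|F\|_q<\infty$ with $q<\infty$, and uniformly bounded operators satisfy $S_k\to S$ and $T_k^\dagger\to T^\dagger$ strongly, then $\|S_kFT_k-SFT\|_q\to0$.
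\item[(S2)] If $1<p<\infty$ and $\sigma(t)\succcurlyeq0$ is continuously differentiable in the trace norm, then $\frac{\rd}{\rd t}\Tr\,\sigma^p=p\,\Tr(\sigma^{p-1}\dot\sigma)$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{OPEN QUANTUM STOCHASTIC SYSTEMS}\label{sec:sys}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X_1,\ldots,X_n$ be real linear combinations of the positions and momenta on $L^2(\mR^{n/2})$, with $[X_j,X_k]=2i\Theta_{jk}$ for a nonsingular real antisymmetric matrix $\Theta$. Commutators and operator inequalities are understood in the sense of forms on the Schwartz space $\cD$. Put
\[
 \Lambda_r:=(r^2+X^{\rT}X)^{1/2},\qquad \Lambda:=\Lambda_1,\qquad r\geqslant1 .
\]
We recall the following properties of the harmonic oscillator \cite{Sh}. The norms $\|\Lambda^s\psi\|$ define $\cD$ and its topology. If $\xi$ is a polynomial of degree $k$ in $X$, then $\Lambda^s\xi\Lambda^{-s-k}$ is bounded for every integer $s$. The spectral projection $\chi_k$ of $\Lambda$ for the interval $[0,k]$ has rank $O(k^n)$. Let $\cS$ be the Fr\'echet space of Schwartz operators \cite{KKW}, that is, of those $\zeta$ for which all $\Lambda^s\zeta\Lambda^s$ are bounded or, equivalently, of trace class. Its bounded subsets are relatively compact.

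As in \cite{SVP}, the Hamiltonian and the vector of $m$ coupling operators are
\[
 H=\tfrac12X^{\rT}RX+H_1,\qquad Y=MX,
\]
where $R$ is real symmetric and $M\in\mR^{m\times n}$. The perturbation $H_1$ is a symmetric operator with domain $\cD$. By the closed graph theorem, it is continuous from $\cD$ to $L^2(\mR^{n/2})$. The QSDE of the system is
\begin{equation}\label{qsde}
 \rd X=(AX+Z)\rd t+B\rd W,\qquad Z:=i[H_1,X],
\end{equation}
with $A:=2\Theta(R+M^{\rT}JM)$ and $B:=2\Theta M^{\rT}$. The quantum Wiener process $W$ is in the vacuum state and has the It\^o matrix $\Omega=I_m+iJ\succcurlyeq0$, where $J$ is real antisymmetric.

Since $Z$ will in general be only a form, we work with the reduced density operator $\rho(t)$, which determines the expectations $\bE\xi=\Tr(\rho\xi)$. With $L:=\Omega^{1/2}Y$, its master equation is
\begin{equation}\label{master}
 \dot\rho=\cL_*(\rho):=-i[H,\rho]+\sum_{a=1}^m\Big(L_a\rho L_a^\dagger-\tfrac12L_a^\dagger L_a\rho-\tfrac12\rho L_a^\dagger L_a\Big).
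\end{equation}
The dual generator is $\cL(\xi)=i[H,\xi]+\frac12\sum_a(L_a^\dagger[\xi,L_a]+[L_a^\dagger,\xi]L_a)$. The commutation relations give $\cL(X)=AX+Z$, $\sum_a[L_a,L_a^\dagger]=-\Tr A$ and, for real symmetric $\Pi$,
\begin{equation}\label{LV}
 \cL(X^{\rT}\Pi X)=X^{\rT}(A^{\rT}\Pi+\Pi A)X+X^{\rT}\Pi Z+Z^{\rT}\Pi X+\langle\Pi,BB^{\rT}\rangle ;
\end{equation}
compare \cite[Lemma 2]{SVP}. By a \emph{solution} we mean a trace norm continuous family of density operators $\rho(t)$, $t\geqslant0$, such that $\bE(X^{\rT}X)$ is locally bounded in time and
\begin{equation}\label{weak}
 \Tr(\rho(t)\zeta)=\Tr(\rho(0)\zeta)+\int_0^t\Tr(\rho(s)\cL(\zeta))\rd s,\qquad \zeta\in\cS .
\end{equation}
The system is called \emph{mean square stable} with rate $\gamma>0$ if every initial state with finite second moments gives a unique solution and, with constants $c_1,c_2$ independent of this state,
\begin{equation}\label{mss}
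 \bE(X^{\rT}X)(t)\leqslant c_1\re^{-\gamma t}\,\bE(X^{\rT}X)(0)+c_2,\qquad t\geqslant0 .
\end{equation}
A symmetric operator is called \emph{smooth} if it maps $\cD$ into itself and $\xi\Lambda^{-1}$ is bounded for each of its iterated commutators $\xi$, of order at least one, with the system variables. Quadratic Hamiltonians are smooth.

\begin{lem}\label{lem:smooth}
Suppose $H_1$ is smooth. Then every density operator $\rho(0)\in\cS$ gives a solution $\rho$ which is continuously differentiable in $\cS$. If $\wt\rho$ is any solution for a perturbation $\wt H_1$ such that $(\wt H_1-H_1)\Lambda^{-1}$ is bounded, then
\begin{equation}\label{compare}
 \|\wt\rho(t)-\rho(t)\|_1\leqslant\|\wt\rho(0)-\rho(0)\|_1
 +2\|(\wt H_1-H_1)\Lambda^{-1}\|_\infty\int_0^t\sqrt{\Tr(\wt\rho(s)\Lambda^2)}\,\rd s .
\end{equation}
\end{lem}

\begin{proof}
For an integer $s\geqslant1$, the operator $\Lambda^{2s}$ is a polynomial of degree $2s$. Expand $[H,\Lambda^{2s}]$ by the Leibniz rule, and move factors $X_j$ across the commutators. This gives a sum of terms $\pi_1\xi\pi_2$, where $\xi$ is an iterated commutator of $H$, and $\pi_1$, $\pi_2$ are polynomials of degrees at most $s$ and $s-1$. Also, $[\Lambda^{2s},L_a]$ has degree at most $2s-1$. Hence
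\[
 \Lambda^{-s}[H,\Lambda^{2s}]\Lambda^{-s},\qquad
 \Lambda^{1-s}[\Lambda^{2s},L_a]\Lambda^{-s},\qquad
 \Lambda^{-s}L_a^\dagger\Lambda^{s-1}
\]
are bounded. They are also bounded for negative $s$, because $[\Lambda^{-2s},\xi]=-\Lambda^{-2s}[\Lambda^{2s},\xi]\Lambda^{-2s}$.

Let $\cL_k$ be the generator on the finite-dimensional range of $\chi_k$ formed from $\chi_kH\chi_k$ and $\chi_kL_a\chi_k$. Since $\chi_k$ commutes with $\Lambda$, for every integer $s$ we have
\[
 \cL_k(\chi_k\Lambda^{2s})=\chi_k\Big(i[H,\Lambda^{2s}]+\tfrac12\sum_a\big(L_a^\dagger\chi_k[\Lambda^{2s},L_a]+[L_a^\dagger,\Lambda^{2s}]\chi_kL_a\big)\Big)\chi_k
 \preccurlyeq c_s\chi_k\Lambda^{2s},
\]
with $c_s$ independent of $k$. By positivity, $\re^{t\cL_k}(\chi_k\Lambda^{2s})\preccurlyeq\re^{c_st}\chi_k\Lambda^{2s}$. For $s>0$, this bounds the trajectories $\re^{t\cL_{k*}}(\chi_k\rho(0)\chi_k)$ in $\cS$, uniformly in $k$ and locally uniformly in $t$. For $s<0$, it does the same for $\re^{t\cL_k}(\chi_k\zeta\chi_k)$ with self-adjoint $\zeta\in\cS$, since $\pm\zeta$ is dominated by a multiple of $\Lambda^{2s}$.

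The maps $\cL_k$ and $\cL_{k*}$ are equicontinuous on $\cS$ and converge pointwise to $\cL$ and $\cL_*$. The Arzel\`a-Ascoli theorem therefore gives limits $\rho(t)$ and $\zeta(t)$ which solve $\dot\rho=\cL_*(\rho)$ and $\dot\zeta=\cL(\zeta)$ in $\cS$. Here, $\rho(t)$ is a density operator, $\zeta(0)=\zeta$ and $\|\zeta(t)\|_\infty\leqslant\|\zeta\|_\infty$. By (\ref{weak}),
\[
 \frac{\rd}{\rd s}\Tr\big((\wt\rho(s)-\rho(s))\zeta(t-s)\big)=\Tr\big(\wt\rho(s)\,i[\wt H_1-H_1,\zeta(t-s)]\big).
\]
Apply the Cauchy-Schwarz inequality, integrate, and take the supremum over $\|\zeta\|_\infty\leqslant1$ to obtain (\ref{compare}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PERTURBATION OF HAMILTONIAN}\label{sec:pert}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

By the Schwartz kernel theorem, every perturbation considered here has a Weyl quantization form
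\begin{equation}\label{weyl}
 H_1=\int_{\mR^n}h(\lambda)\re^{i\lambda^{\rT}X}\rd\lambda
\end{equation}
with a tempered distribution $h$. We split it into two symmetric operators on $\cD$:
\[
 H_1=G+K,\qquad Z_G:=i[G,X],\qquad Z_K:=i[K,X].
\]
The \emph{regular part} $G$ is assumed to satisfy
\begin{gather}
\label{G1}
 \|(Z_G)_j\Lambda^{-1}\|_\infty<\infty,\qquad j=1,\ldots,n,\\
\label{G2}
 X^{\rT}(A^{\rT}\Pi+\Pi A+\gamma\Pi)X+X^{\rT}\Pi Z_G+Z_G^{\rT}\Pi X\preccurlyeq\mu
\end{gather}
for a real matrix $\Pi\succ0$ and real numbers $\gamma$, $\mu$. The \emph{rough part} $K$ is assumed to satisfy
\begin{align}
\label{K1}
 &\|K\Lambda^{-1}\|_q<\infty&&\text{for some } q\in(2,\infty),\\
\label{K2}
 &[K,X]=C[K,Y]&&\text{for some } C\in\mR^{n\times m}.
\end{align}
The set of such operators $K$ is denoted by $\cK$. We call (\ref{K2}) the \emph{matching condition}. It restricts the directions in which $K$ acts, but not the size of its commutators.

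The uncertainty set $\cU$ of \cite[Theorem 1]{SVP} consists of those $G$ for which there exist $\Pi\succ0$, $\gamma>0$, $\mu_1>0$, $\mu_0\in\mR$ and $\Gamma_1,\ldots,\Gamma_d\in\mR^{n\times n}$ such that
\begin{gather}
\label{ZZ}
 Z_GZ_G^{\rT}\preccurlyeq\mu_1\sum_{k=1}^d\Gamma_kXX^{\rT}\Gamma_k^{\rT}+\mu_0I_n,\\
\label{LMI}
 A^{\rT}\Pi+\Pi A+(\mu_1+\gamma)\Pi+\sum_{k=1}^d\Gamma_k^{\rT}\Pi\Gamma_k\preccurlyeq0 .
\end{gather}
Here, (\ref{ZZ}) means that the operator inequality holds after applying $v^*(\cdot)v$ for any $v\in\mC^n$. The next lemma restates the completion of squares in \cite{SVP}.

\begin{lem}\label{lem:U}
Every $G\in\cU$ satisfies (\ref{G1}) and (\ref{G2}) with the same $\Pi$, $\gamma$ and with $\mu=\frac{\mu_0}{\mu_1}\Tr\,\Pi$.
\end{lem}

\begin{proof}
The diagonal entries of (\ref{ZZ}) give (\ref{G1}). Summation of (\ref{ZZ}) over the columns $v$ of $\Pi^{1/2}$ gives $Z_G^{\rT}\Pi Z_G\preccurlyeq\mu_1\sum_kX^{\rT}\Gamma_k^{\rT}\Pi\Gamma_kX+\mu_0\Tr\,\Pi$. Insert this into $X^{\rT}\Pi Z_G+Z_G^{\rT}\Pi X\preccurlyeq\mu_1X^{\rT}\Pi X+\mu_1^{-1}Z_G^{\rT}\Pi Z_G$ and use (\ref{LMI}).
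\end{proof}

The estimates will first be derived for smooth perturbations. Let $\tau_\lambda(\xi):=\re^{i\lambda^{\rT}X}\xi\re^{-i\lambda^{\rT}X}$, so that $\tau_\lambda(X)=X+2\Theta\lambda$. With $\phi$ the standard Gaussian density, put
\[
 \xi^\nu:=\int_{\mR^n}\tau_{\nu\lambda}(\xi)\phi(\lambda)\rd\lambda,\qquad 0<\nu\leqslant1 .
\]
In terms of (\ref{weyl}), this multiplies $h(\lambda)$ by $\re^{-2\nu^2|\Theta\lambda|^2}$.

\begin{lem}\label{lem:moll}
Suppose (\ref{G1})--(\ref{K2}) hold. Then $G^\nu$ and $K^\nu$ are smooth and satisfy these conditions with the same $\Pi$, $q$, $C$, while $\gamma$, $\mu$ and the bounds in (\ref{G1}) change by $O(\nu)$. Moreover, for each $r\geqslant1$,
\begin{equation}\label{conv}
 \|(G^\nu-G)\Lambda^{-1}\|_\infty\to0,\qquad\|(K^\nu-K)\Lambda_r^{-1}\|_q\to0\qquad\text{as }\nu\to0 .
\end{equation}
\end{lem}

\begin{proof}
Since $\|\Lambda_r\psi\|^2=r^2\|\psi\|^2+\sum_j\|X_j\psi\|^2$, the operator $T_\lambda:=\Lambda_r\re^{-i\lambda^{\rT}X}\Lambda_r^{-1}$ has norm at most $1+2|\Theta\lambda|$. We use the identities
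\begin{equation}\label{tau}
 \tau_\lambda(\xi)\Lambda_r^{-1}=\re^{i\lambda^{\rT}X}(\xi\Lambda_r^{-1})T_\lambda,\qquad
 i[X,\tau_\lambda(\xi)]=\tau_\lambda(i[X,\xi])=\partial_\lambda\tau_\lambda(\xi).
\end{equation}
They show that $Z_{G^\nu}=(Z_G)^\nu$, and that (\ref{G1}), (\ref{K1}), (\ref{K2}) are preserved as stated. After integration by parts, each iterated commutator of $G^\nu$ or $K^\nu$ is an integral of $\tau_{\nu\lambda}((Z_G)_j)$ or $\tau_{\nu\lambda}(K)$ against a multiple of $\phi$ or of one of its derivatives. Its product with $\Lambda^{-1}$ is thus bounded. Commuting polynomials in $X$ through $G^\nu$ and $K^\nu$ then shows that these operators preserve $\cD$, so they are smooth.

Apply $\tau_{\nu\lambda}$ to (\ref{G2}). The terms which contain $y:=2\nu\Theta\lambda$ are bounded, as forms, by a constant multiple of $|y|(1+|y|)(1+X^{\rT}\Pi X)$. Averaging over $\lambda$ gives the assertion on (\ref{G2}). The first limit in (\ref{conv}) follows from $\tau_\lambda(G)-G=-\int_0^1\lambda^{\rT}\tau_{s\lambda}(Z_G)\rd s$. For the second, $T_\lambda^\dagger=\Lambda_r^{-1}\re^{i\lambda^{\rT}X}\Lambda_r$ converges to the identity on $\cD$, and hence strongly, as $\lambda\to0$. It remains to use (\ref{tau}), (S1) and dominated convergence.
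\end{proof}

In Sections~\ref{sec:fun}--\ref{sec:ver}, the letter $c$ denotes positive constants which may change from line to line. They depend only on $\Theta$, $R$, $M$, $J$, $\Pi$, $C$ and on upper bounds for $|\gamma|$ and the norms in (\ref{G1}). For a given $C$, they do not depend on $K$, $q$, $r$ or the state.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{WEIGHTED MEAN SQUARE AND SCHATTEN FUNCTIONALS}\label{sec:fun}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $p:=q/(q-1)\in(1,2)$, and choose $r$ so that
\begin{equation}\label{eps}
 r\geqslant\sqrt q,\qquad \eps:=\sqrt q\,\|K\Lambda_r^{-1}\|_q<1 .
\end{equation}
This is possible for every $K\in\cK$. Indeed, the self-adjoint contractions $\Lambda\Lambda_r^{-1}$ tend to zero strongly, so (S1) gives
\begin{equation}\label{eps0}
 \eps\to0\qquad\text{as } r\to\infty\text{ with $q$ fixed}.
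\end{equation}
Let $\Xi$ be the column with entries $\Xi_0:=r$ and $\Xi_j:=X_j$ for $j=1,\ldots,n$. Define
\[
 V:=\bE(X^{\rT}\Pi X),\qquad \sigma:=\Xi\rho\,\Xi^{\rT}=(\Xi_j\rho\,\Xi_k)_{0\leqslant j,k\leqslant n},\qquad u:=\|\sigma\|_p .
\]
The matrix $\sigma$ is a positive operator on the direct sum of $n+1$ copies of the system space, and
\begin{equation}\label{uV}
 0<u\leqslant\Tr\,\sigma=r^2+\bE(X^{\rT}X)\leqslant r^2+cV .
\end{equation}
Thus $u$ is controlled by the second moments, and no higher moments are needed.

\begin{lem}\label{lem:sigma}
Suppose $G$ and $K$ are smooth and satisfy (\ref{G1})--(\ref{K2}) and (\ref{eps}). Let $\rho$ be a solution in $\cS$ from Lemma~\ref{lem:smooth}. Then, with $\cL_*$ acting entrywise,
\begin{equation}\label{sigmadot}
 \dot\sigma=\cL_*(\sigma)+E+E^\dagger,\qquad
 E=E_0+\sum_{a=1}^m\big(F_a[Y_a,\sigma]+[Y_a,\wt F_a\sigma]\big),
\end{equation}
where $\|E_0\|_p\leqslant cu$, $\|F_a\|_\infty+\|\wt F_a\|_\infty\leqslant c/\sqrt q$, and $\wt F_a\sigma$ has entries in $\cS$. Furthermore,
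\begin{equation}\label{pair}
 |\Tr((Z_K)_j\rho\,\Xi_k)|\leqslant\frac{c\eps}{\sqrt q}\Big(u+\sum_{a=1}^m\|[Y_a,\sigma]\|_p\Big),\qquad 1\leqslant j\leqslant n,\quad 0\leqslant k\leqslant n .
\end{equation}
\end{lem}

\begin{proof}
Put $\eta:=\rho\,\Xi^{\rT}$, so that $\sigma=\Xi\eta$. The zeroth row of $\sigma$ is $r\eta$ and its corner entry is $r^2\rho$. Hence $\|\eta\|_p\leqslant u/r$ and $\|\rho\|_p\leqslant u/r^2$. The commutators $\ell_{ja}:=[\Xi_j,L_a]$ are scalars, and
\begin{gather*}
 \Xi_jL_a\rho L_a^\dagger\Xi_k=(L_a\Xi_j+\ell_{ja})\rho(\Xi_kL_a^\dagger+\overline{\ell_{ka}}),\qquad
 [\Xi_j,L_a^\dagger L_a]=\ell_{ja}L_a^\dagger-\overline{\ell_{ja}}L_a,\\
 \cL(\Xi_j)=i[H,\Xi_j]+\tfrac12\sum_a(\ell_{ja}L_a^\dagger+\overline{\ell_{ja}}L_a).
\end{gather*}
Multiplying (\ref{master}) by $\Xi_j$ on the left and $\Xi_k$ on the right, we obtain $\dot\sigma=\cL_*(\sigma)+E+E^\dagger$ with
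\begin{equation}\label{E}
 E_{jk}=\cL(\Xi_j)\eta_k-\sum_a\ell_{ja}[L_a^\dagger,\eta_k]+\tfrac12\sum_a\ell_{ja}\overline{\ell_{ka}}\,\rho .
\end{equation}
The last term is included in $E_0$. In the middle term, $L_a^\dagger$ is a linear combination of $Y_1,\ldots,Y_m$, and $r[Y_b,\eta]$ is the zeroth row of $[Y_b,\sigma]$. This term therefore contributes to each $F_b$ a scalar matrix of norm at most $c/r\leqslant c/\sqrt q$.

The first term of (\ref{E}) vanishes for $j=0$, and its other rows form $(AX+Z_G+Z_K)\eta$. The row $\Xi^+:=\Lambda_r^{-2}\Xi^{\rT}$ is a left inverse of $\Xi$, and $\|\Lambda_r\Xi^+\|_\infty=1$. By (\ref{G1}), the term $(AX+Z_G)\eta=(AX+Z_G)\Xi^+\sigma$ has Schatten $p$-norm at most $cu$ and is included in $E_0$.

For the rough part, let $F:=K\Xi^+$, so that $\|F\|_\infty\leqslant\|F\|_q\leqslant\eps/\sqrt q$. We move the commutator away from $K$ by the identity
\[
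 [K,Y_a]\eta=K[Y_a,\eta]-[Y_a,K\eta].
\]
Here, $K=F\Xi$ and $\Xi[Y_a,\eta]=[Y_a,\sigma]-[Y_a,\Xi]\eta$. The matching condition (\ref{K2}) now gives
\begin{equation}\label{ZK}
 (Z_K)_j\eta=i\sum_aC_{ja}\big(F[Y_a,\sigma]-F[Y_a,\Xi]\eta-[Y_a,F\sigma]\big).
\end{equation}
Since $[Y_a,\Xi]$ is a column of scalars independent of $r$, the three terms contribute to $F_a$, $E_0$ and $\wt F_a$, respectively, with the stated bounds. The entries of $F\sigma=K\eta$ belong to $\cS$. Finally, take the trace of the $k$th entry of (\ref{ZK}). The last term has zero trace, and H\"older's inequality applied to the other two gives (\ref{pair}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DISSIPATION INEQUALITY}\label{sec:diss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The commutators $[Y_a,\sigma]$ in Lemma~\ref{lem:sigma} are controlled by the rate at which the coupling decreases $u$. At a fixed time, let $\psi_j$ be an orthonormal basis of eigenvectors of $\sigma$ with eigenvalues $s_j\geqslant0$. If $s_j>0$, the components of $\psi_j$ belong to $\cD$. The matrix elements $(Y_a)_{jk}:=\langle\psi_j,Y_a\psi_k\rangle$ and $(L_a)_{jk}$ are therefore defined, using the adjoint if necessary, whenever $m_{jk}:=\max(s_j,s_k)>0$. All double sums below run over such pairs. Put
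\begin{equation}\label{D}
 D:=\frac{u^{1-p}}{q}\sum_{a=1}^m\sum_{j,k}|(Y_a)_{jk}|^2(s_j-s_k)^2m_{jk}^{p-2}.
\end{equation}
This sum and those in the next proof converge absolutely, because $\sum_js_j\|Y_a\psi_j\|^2<\infty$ and the $s_j$ are summable.

\begin{lem}\label{lem:form}
In the setting of Lemma~\ref{lem:sigma}, for any bounded $F$ such that $F\sigma$ has entries in $\cS$,
\begin{align}
\label{D1}
 u^{1-p}\,\Tr(\sigma^{p-1}\cL_*(\sigma))&\leqslant-\tfrac12D-\tfrac1q\,u\,\Tr A,\\
\label{D2}
 \|[Y_a,\sigma]\|_p&\leqslant\sqrt{2qDu},\\
\label{D3}
 u^{1-p}\,|\Tr(\sigma^{p-1}[Y_a,F\sigma])|&\leqslant\|F\|_\infty\sqrt{qDu}.
\end{align}
\end{lem}

\begin{proof}
All terms are homogeneous of degree one in $\sigma$, so we may assume $u=1$. The Hamiltonian does not contribute to (\ref{D1}), since $\langle\psi_j,[H,\sigma]\psi_j\rangle=0$ for $s_j>0$. Thus
\[
 \Tr(\sigma^{p-1}\cL_*(\sigma))=\sum_a\sum_{j,k}|(L_a)_{jk}|^2(s_j^{p-1}s_k-s_k^p).
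\]
Taylor's formula for $s\mapsto s^p$, whose second derivative is decreasing, gives
\[
 s_j^{p-1}s_k-s_k^p\leqslant\tfrac1q(s_j^p-s_k^p)-\tfrac{p-1}2(s_j-s_k)^2m_{jk}^{p-2}.
\]
The first term on the right contributes $\frac1q\sum_{a,j}s_j^p(\|L_a^\dagger\psi_j\|^2-\|L_a\psi_j\|^2)=-\frac1q\Tr A$. The second is symmetric in $j,k$. Since $(Y_a)_{kj}=\overline{(Y_a)_{jk}}$ and $\Omega+\overline\Omega=2I_m$,
\[
 \sum_a\big(|(L_a)_{jk}|^2+|(L_a)_{kj}|^2\big)=2\sum_a|(Y_a)_{jk}|^2 .
\]
The second term therefore contributes $-\frac{p-1}2qD=-\frac p2D$, which proves (\ref{D1}). Note that $\Omega$ may be singular here, as it is for pure photon loss.

Let $\|T\|_q\leqslant1$. The Cauchy-Schwarz inequality, applied to $\Tr(T[Y_a,\sigma])=\sum_{j,k}T_{kj}(Y_a)_{jk}(s_k-s_j)$, gives
\[
 |\Tr(T[Y_a,\sigma])|^2\leqslant qD\sum_{j,k}|T_{kj}|^2m_{jk}^{2-p}\leqslant qD\,\Tr\big((T^\dagger T+TT^\dagger)\sigma^{2-p}\big)\leqslant2qD .
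\]
The last step is H\"older's inequality with $\frac2q+\frac{2-p}p=1$. Now (\ref{D2}) follows by duality. Finally,
\[
 \Tr(\sigma^{p-1}[Y_a,F\sigma])=\sum_{j,k}(Y_a)_{jk}F_{kj}\,s_j(s_j^{p-1}-s_k^{p-1}),
\]
and $|s_j^{p-1}-s_k^{p-1}|\leqslant|s_j-s_k|m_{jk}^{p-2}$ because $1-x^{p-1}\leqslant1-x$ on $[0,1]$. The squared modulus of this sum is thus at most
\[
 qD\sum_{j,k}|F_{kj}|^2s_j^2m_{jk}^{p-2}\leqslant qD\sum_js_j^p\|F\psi_j\|^2\leqslant qD\|F\|_\infty^2,
\]
which is (\ref{D3}).
\end{proof}

\begin{lem}\label{lem:diss}
In the setting of Lemma~\ref{lem:sigma}, with $b:=\langle\Pi,BB^{\rT}\rangle+\mu$,
\begin{gather}
\label{udot}
 \dot u\leqslant-\tfrac14D+cu,\qquad |\Tr((Z_K)_j\rho\,\Xi_k)|\leqslant c\eps(u+\sqrt{Du}),\\
\label{diss}
 \frac{\rd}{\rd t}(V+\eps u)\leqslant-(\gamma-c\eps)(V+\eps u)+b+c\eps r^2 .
\end{gather}
\end{lem}

\begin{proof}
By (S2), $\dot u=u^{1-p}\Tr(\sigma^{p-1}\dot\sigma)$, where $\|\sigma^{p-1}\|_q=u^{p-1}$. Substitute (\ref{sigmadot}), and use (\ref{D1}) for $\cL_*(\sigma)$, H\"older's inequality and (\ref{D2}) for the terms with $E_0$ and $F_a$, and (\ref{D3}) for those with $\wt F_a$. The factors $\sqrt q$ cancel, and
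\[
 \dot u\leqslant-\tfrac12D+cu+c\sqrt{Du}\leqslant-\tfrac14D+cu .
\]
The second inequality in (\ref{udot}) follows from (\ref{pair}) and (\ref{D2}). Together with (\ref{LV}) and (\ref{G2}), it gives
\[
 \dot V\leqslant-\gamma V+b+2\Re\sum_{j,k=1}^n\Pi_{jk}\Tr((Z_K)_j\rho X_k)\leqslant-\gamma V+b+\eps\big(\tfrac14D+cu\big).
\]
On adding $\eps\dot u$, the terms with $D$ cancel, so that $\frac{\rd}{\rd t}(V+\eps u)\leqslant-\gamma(V+\eps u)+b+c\eps u$. Now (\ref{diss}) follows from (\ref{uV}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MEAN SQUARE STABILITY}\label{sec:stab}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The constants in (\ref{diss}) do not involve commutators of $K$. This allows the smoothness assumption to be removed.

\begin{thm}\label{thm:main}
Suppose $H_1=G+K$, where $G$ satisfies (\ref{G1}), (\ref{G2}) and $K\in\cK$. Then every initial state with finite second moments gives a unique solution of the master equation. For any $q\in(2,\infty)$ and $r$ satisfying (\ref{eps}), and all $t\geqslant0$,
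\begin{equation}\label{main}
 V(t)\leqslant\re^{-(\gamma-c\eps)t}\big((1+c\eps)V(0)+\eps r^2\big)+(b+c\eps r^2)\int_0^t\re^{-(\gamma-c\eps)s}\rd s,
\end{equation}
where $b=\langle\Pi,BB^{\rT}\rangle+\mu$. If $\gamma>0$, the system is mean square stable with every rate in $(0,\gamma)$, and
\begin{equation}\label{limsup}
 \limsup_{t\to+\infty}V\leqslant\frac{b+c\eps r^2}{\gamma-c\eps}\qquad\text{whenever } c\eps<\gamma .
\end{equation}
In particular, the system is mean square stable for every $H_1\in\cU+\cK$.
\end{thm}

\begin{proof}
For small $\nu$, let $\rho_\nu$ be the solution from Lemma~\ref{lem:smooth} for the perturbation $H_1^\nu=G^\nu+K^\nu$, with the initial state obtained by normalizing $\chi_{1/\nu}\rho(0)\chi_{1/\nu}$. By (S1), $\Lambda\rho_\nu(0)\Lambda\to\Lambda\rho(0)\Lambda$ in the trace norm, so the initial values of $V$ converge. By Lemma~\ref{lem:moll}, the inequality (\ref{diss}) applies to $\rho_\nu$ for all small $\nu$, with a common $c$ and with parameters tending to $\eps$, $\gamma$, $b$. The Gronwall-Bellman inequality and (\ref{uV}) give (\ref{main}) for $\rho_\nu$ with these parameters. In particular, the second moments of $\rho_\nu$ are bounded on finite time intervals, uniformly in $\nu$.

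By (\ref{conv}), $\|(H_1^\nu-H_1)\Lambda^{-1}\|_\infty\to0$. The estimate (\ref{compare}), applied to two members of the family, shows that $\rho_\nu$ converges in the trace norm, locally uniformly in time, to a continuous family of states $\rho$. For $\zeta\in\cS$, we have $\|[H_1^\nu-H_1,\zeta]\|_\infty\to0$, so $\rho$ satisfies (\ref{weak}). Since $V$ is lower semicontinuous in the trace norm, $\rho$ also satisfies (\ref{main}) and is a solution. If $\wt\rho$ is any solution with the same initial state, then (\ref{compare}) gives $\|\wt\rho(t)-\rho_\nu(t)\|_1\to0$, which proves uniqueness.

For $\gamma>0$, stability and (\ref{limsup}) follow from (\ref{main}), because $\eps$ can be made arbitrarily small by (\ref{eps0}). The last assertion follows from Lemma~\ref{lem:U}.
\end{proof}

For $G\in\cU$ and $K=0$, we have $\eps=0$, and (\ref{limsup}) is the bound of \cite[Lemma 5]{SVP}. In the other extreme case $G=0$, the criterion is exact.

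\begin{thm}\label{thm:iff}
Suppose $H_1\in\cK$. Then the system is mean square stable if and only if $A$ is Hurwitz. In that case, the supremum of the rates in (\ref{mss}) is $-2\alpha$, where $\alpha$ is the largest real part of the eigenvalues of $A$.
\end{thm}

\begin{proof}
For any real $\gamma<-2\alpha$, there is $\Pi\succ0$ with $A^{\rT}\Pi+\Pi A+\gamma\Pi\preccurlyeq0$, so (\ref{G2}) holds with $G=0$ and $\mu=0$. Theorem~\ref{thm:main} gives well-posedness and, if $\alpha<0$, stability with every rate in $(0,-2\alpha)$.

For the converse, fix $q$, a time $t>0$ and a unit vector $v\in\mR^n$. Translate a fixed state in $\cS$ by a Weyl operator so that $\bE X(0)=rv$. Then $\bE(X^{\rT}X)(0)=r^2+O(1)$ and $u(0)=O(r^2)$ as $r\to\infty$. For the approximations $\rho_\nu$ with sufficiently small $\nu$, the first inequality in (\ref{udot}) gives $\int_0^t(u+D)\rd s=O(r^2)$. The second, with $k=0$, gives $r|\bE Z_K|\leqslant c\eps(u+D)$. Since $\frac{\rd}{\rd t}\bE X=A\bE X+\bE Z_K$, it follows that
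\[
 |\bE X(t)-r\re^{tA}v|=O(\eps r).
\]
This estimate passes to the limit $\nu\to0$, because trace norm convergence with bounded second moments implies convergence of the means. Suppose (\ref{mss}) holds with a rate $\gamma>0$. Divide it by $r^2$, use $|\bE X|^2\leqslant\bE(X^{\rT}X)$, and let $r\to\infty$. By (\ref{eps0}), we obtain $|\re^{tA}v|^2\leqslant c_1\re^{-\gamma t}$ for all $t$ and $v$. Hence $\gamma\leqslant-2\alpha$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{TECHNIQUES FOR VERIFYING THE CONDITIONS}\label{sec:ver}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Schatten condition (\ref{K1}) follows from a bound on the amplitude of the perturbation.

\begin{lem}\label{lem:growth}
Suppose $\|K\psi\|\leqslant\kappa\|\Lambda^\beta\psi\|$ on $\cD$, where $\kappa\geqslant0$ and $0\leqslant\beta<1$. Then
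\[
 \|K\Lambda_r^{-1}\|_q\leqslant c\kappa\,r^{\beta-1+n/q},\qquad r\geqslant1,\quad q\geqslant\frac{n+1}{1-\beta}.
\]
In particular, (\ref{K1}) holds.
\end{lem}

\begin{proof}
Since $\chi_k$ has rank $O(k^n)$, we have $\Tr\,\Lambda_r^{-n-1}\leqslant c/r$. For $s\geqslant n+1$, it follows that $\Tr\,\Lambda_r^{-s}\leqslant r^{n+1-s}\,\Tr\,\Lambda_r^{-n-1}\leqslant cr^{n-s}$. Take $s=(1-\beta)q$ and use $\|K\Lambda_r^{-1}\|_q\leqslant\kappa\|\Lambda_r^{\beta-1}\|_q$.
\end{proof}

The matching condition holds if $K$ depends only on variables which are directly driven by the fields.

\begin{lem}\label{lem:match}
Let $\cV\subset\mR^n$ be a subspace with $\cV\cap\ker B^{\rT}=\{0\}$. Suppose $[K,v^{\rT}X]=0$ for all $v$ orthogonal to $\Theta\cV$. Then (\ref{K2}) holds with a matrix $C$ independent of $K$. In particular, it holds for every $K$ if $M$ has full column rank or, equivalently, $BB^{\rT}\succ0$.
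\end{lem}

\begin{proof}
The matrix $M\Theta=-\frac12B^{\rT}$ is injective on $\cV$. Hence there is $C$ such that $CM\Theta\lambda=\Theta\lambda$ for all $\lambda\in\cV$. The rows of $I_n-CM$ are orthogonal to $\Theta\cV$, so $[K,X-CY]=0$. For the last assertion, take $\cV=\mR^n$.
\end{proof}

Since $[\re^{i\lambda^{\rT}X},v^{\rT}X]=2v^{\rT}\Theta\lambda\,\re^{i\lambda^{\rT}X}$, the lemma applies to the Weyl quantization of any function of the variables $\lambda^{\rT}X$ with $\lambda\in\cV$. For bounded perturbations, the two lemmas lead to the following estimate.

\begin{thm}\label{thm:bounded}
Suppose $BB^{\rT}\succ0$ and $G$ satisfies (\ref{G1}), (\ref{G2}) with $\gamma>0$ (for instance, $A$ is Hurwitz and $G=0$). Then the system with $H_1=G+K$ is mean square stable for every bounded self-adjoint $K$, and
\begin{equation}\label{bounded}
 \limsup_{t\to+\infty}V\leqslant\frac b\gamma+c_0\,\kappa(1+\kappa)\log(2+\kappa),\qquad\kappa:=\|K\|_\infty,
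\end{equation}
where $c_0$ does not depend on $K$ or on the initial state with finite second moments.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:growth} and \ref{lem:match}, Theorem~\ref{thm:main} applies with $c$ independent of $K$. For a constant $N\geqslant2$, put
\[
 r:=N(1+\kappa)\sqrt{\log(2+\kappa)},\qquad q:=n+1+\log r .
\]
Then $r^{n/q}\leqslant\re^n$ and $q\leqslant c\log N\,\log(2+\kappa)$. Lemma~\ref{lem:growth} with $\beta=0$ gives
\[
 \eps\leqslant c\,\frac{\sqrt{\log N}}N\,\frac\kappa{1+\kappa},\qquad\text{while}\qquad\frac q{r^2}\leqslant c\,\frac{\log N}{N^2}.
\]
Fix $N$, independently of $\kappa$, so large that (\ref{eps}) holds and the denominator in (\ref{limsup}) is at least $\gamma/2$. The right-hand side of (\ref{limsup}) then exceeds $b/\gamma$ by at most a constant multiple of $\eps r^2$, which proves (\ref{bounded}).
\end{proof}

If $h$ in (\ref{weyl}) is an integrable function or a finite measure, then $\|H_1\|_\infty$ does not exceed its total variation. Thus, when $A$ is Hurwitz and $BB^{\rT}\succ0$, absolute convergence of the Weyl integral is by itself sufficient for stability. For the trigonometric polynomials considered in \cite{SVP}, the resulting bound involves only the sum of the amplitudes and is independent of the frequencies.

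%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The first two examples apply the theorems. The other three show that the growth exponent, the order of the moments and the matching condition are real limitations.

\begin{exmp}\label{ex:pot}
Let $A$ be Hurwitz and $H_1=U(\lambda^{\rT}X)$, where $B^{\rT}\lambda\ne0$. Suppose $U$ is a real Borel function such that, for some $\kappa$ and $0\leqslant\beta<1$,
\[
 |U(x+y)-U(x)|\leqslant\kappa(1+x^2)^{\beta/2},\qquad x\in\mR,\quad|y|\leqslant1 .
\]
Let $U_0$ be the convolution of $U$ with a smooth probability density supported in $[-1,1]$. Both $U_0'$ and $U-U_0$ are $O((1+x^2)^{\beta/2})$. For $G:=U_0(\lambda^{\rT}X)$, the vector $Z_G=2\Theta\lambda U_0'(\lambda^{\rT}X)$ satisfies $Z_G^{\rT}Z_G\preccurlyeq\delta X^{\rT}X+c_\delta$ for every $\delta>0$. Hence (\ref{G1}) and (\ref{G2}) hold with some $\gamma>0$. For $K:=H_1-G$, the L\"owner-Heinz inequality shows that $K\Lambda^{-\beta}$ is bounded, so $K\in\cK$ by Lemmas~\ref{lem:growth} and \ref{lem:match}. The system is therefore mean square stable.

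For this conclusion, a derivative bound of the kind used in \cite{AFN} is thus replaced by a bound on increments, which admits discontinuous and nowhere differentiable potentials. For $U(x)=\cos(x^3)$, we have $H_1\in\cK$, whereas $Z$ grows quadratically along translates of a Gaussian vector, so $H_1\notin\cU$. A vector $\lambda$ with $B^{\rT}\lambda\ne0$ always exists, since $B=0$ would imply $\Tr A=0$. As $0\in\cU$, the set $\cU+\cK$ is strictly larger than $\cU$ for every stable nominal system.
\end{exmp}

Examples~\ref{ex:cl}--\ref{ex:mom} concern a damped cavity with $n=m=2$, $R=0$, $M=I_2$ and $J=2\Theta=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Here, $A=-I_2$, $B=J$, and, with the annihilation operator $\mathfrak a:=(X_1+iX_2)/\sqrt2$,
\begin{equation}\label{cavity}
 \cL_*(\rho)=-i[H_1,\rho]+2\mathfrak a\rho\mathfrak a^\dagger-\mathfrak a^\dagger\mathfrak a\rho-\rho\mathfrak a^\dagger\mathfrak a .
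\end{equation}

\begin{exmp}\label{ex:cl}
The Weyl quantization of $\re^{ix_1x_2}$ has the integral kernel $\delta(x-y+\frac{x+y}2)$, so it is the bounded operator $\psi(x)\mapsto2\psi(3x)$. By Theorem~\ref{thm:bounded}, the quantization of $\kappa\sin(x_1x_2)$ leaves the cavity mean square stable for every real $\kappa$. In contrast, the corresponding classical equation $\dot x=-x+\kappa J\partial_x\sin(x_1x_2)$ has the solution $x_1=\re^{(\kappa-1)t}$, $x_2=0$, which is unbounded for $\kappa>1$.

Next, let $H_1=\kappa\sin X_2$, and start from the ground state. Then $X_2$ obeys the nominal QSDE and remains centred Gaussian with variance $\frac12$. Hence $\frac{\rd}{\rd t}\bE X_1=-\bE X_1+\kappa\re^{-1/4}$ and $\limsup\bE(X^{\rT}X)\geqslant\kappa^2\re^{-1/2}$. For large $\kappa$, the order of (\ref{bounded}) is therefore optimal up to the logarithm.
\end{exmp}

\begin{exmp}\label{ex:lin}
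Stability can fail for the growth exponent $\beta=1$. Write $\xi\circ\eta:=\frac12(\xi\eta+\eta\xi)$, and let
\[
 H_1:=X_1\circ g(X_2),\qquad g(x):=\frac{4\arctan x-x}{1+x^2},\qquad f(x):=\frac1{1+x^2}.
\]
Since $g$ and all its derivatives are bounded, $H_1$ is smooth and $H_1\Lambda^{-1}$ is bounded. The nominal generator acts on Weyl symbols as $-x^{\rT}\partial_x+\frac12\Delta$. In the momentum representation, $X_1\circ g(X_2)=i(g\partial+\frac12g')$, which gives $i[H_1,X_1\circ f(X_2)]=X_1\circ(fg'-gf')(X_2)$. Therefore
\[
 \cL(X_1\circ f(X_2))=X_1\circ\big(\tfrac12f''-xf'-f+fg'-gf'\big)(X_2)=X_1\circ f(X_2),
\]
where the last equality follows from $(g/f)'=4f-1=(2f+xf'-\frac12f'')/f^2$. For a coherent initial state with $\bE X_1=1$ and $\bE X_2=0$, Lemma~\ref{lem:smooth} shows that $\bE(X_1\circ f(X_2))$ is a positive multiple of $\re^t$. Since $|f|\leqslant1$, the moment $\bE X_1^2$ grows at least like $\re^{2t}$.
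\end{exmp}

\begin{exmp}\label{ex:mom}
The bound (\ref{bounded}) has no analogue for higher moments. In terms of the number states, let $H_1:=|0\rangle\langle k|+|k\rangle\langle0|$ with $k\geqslant2$, so that $\|H_1\|_\infty=1$. The operator
\[
 \varrho_k:=\Big(k+\frac1k\Big)|0\rangle\langle0|+\sum_{l=1}^k\frac1l|l\rangle\langle l|+i|0\rangle\langle k|-i|k\rangle\langle0|
\]
is positive semi-definite, and
\[
 -i[H_1,\varrho_k]=2|k\rangle\langle k|-2|0\rangle\langle0|+ik|0\rangle\langle k|-ik|k\rangle\langle0| .
\]
The other terms of (\ref{cavity}) give the negative of this operator, so $\varrho_k/\Tr\varrho_k$ is an invariant state. Since $\Tr\varrho_k\sim k$, in this state $\bE((\mathfrak a^\dagger\mathfrak a)^s)\sim k^{s-1}/s$ as $k\to\infty$. Thus no moment of order $2s>2$ is bounded in terms of $\|H_1\|_\infty$.
\end{exmp}

\begin{exmp}\label{ex:match}
The matching condition cannot be omitted. Consider two modes with positions $Q=(Q_1,Q_2)^{\rT}$ and momenta $P=(P_1,P_2)^{\rT}$, of which only the first is damped as in (\ref{cavity}). Let $H=Q_1P_2-Q_2P_1+U(Q_2)$. For a cosine polynomial $U$, the QSDE (\ref{qsde}) reads
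\[
 \rd Q=\sA Q\rd t+e_1\rd W_2,\qquad
 \rd P=(\sA P-e_2U'(Q_2))\rd t-e_1\rd W_1,\qquad
 \sA:=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},
\]
where $e_1,e_2$ is the standard basis of $\mR^2$, and $\sA$ is Hurwitz. Start both modes in the ground state. Then $Q$ is a commutative stationary Gaussian process, and $Q_2$ has variance $\frac12$ and correlation function $w(s)=e_2^{\rT}\re^{|s|\sA}e_2=1-\frac12s^2+O(|s|^3)$. Also,
\[
 P(t)=P^0(t)-I_U,\qquad I_U:=\int_0^t\re^{(t-s)\sA}e_2U'(Q_2(s))\rd s,
\]
where the nominal solution $P^0$ has unit mean square. Fix $t\in(0,1)$ so small that $w(s)\geqslant1-s^2$ and $(\re^{s\sA}e_2)^{\rT}\re^{s'\sA}e_2\geqslant\frac12$ for $s,s'\in[0,t]$. For $U(x)=\cos kx$,
\[
 \bE\big(U'(Q_2(s))U'(Q_2(s'))\big)=k^2\re^{-k^2/2}\sinh\big(\tfrac12k^2w(s-s')\big).
\]
This is nonnegative on $[0,t]^2$, and is at least $k^2/4$ when $|s-s'|\leqslant1/k$ and $k$ is large. Hence $\bE(I_U^{\rT}I_U)\geqslant kt/8$ for large $k$.

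Now let $U$ range over the Banach space of series $\sum_{k\geqslant1}a_k\cos kx$ with the norm $\sum_k|a_k|$. These perturbations are bounded, so the Dyson series defines $\rho(t)$, which depends continuously on $U$ in the trace norm. By lower semicontinuity, the sets $\{U:\bE(P^{\rT}P)(t)\leqslant N\}$ are closed. They have empty interior: every ball contains $U_0+\delta\cos kx$ for some cosine polynomial $U_0$, some $\delta>0$ and all $k$, and $I_U$ is linear in $U$. By Baire's theorem, there are perturbations of arbitrarily small norm for which $\bE(P^{\rT}P)(t)=\infty$.
\end{exmp}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The stability theorem of \cite{SVP} has been extended to Hamiltonians with an additional matched perturbation of any size and any growth exponent below one, with no smoothness assumption. The commutator in the drift is transferred to a weighted density operator, where it is absorbed by the dissipation of a Schatten norm. When only the rough part is present, the Hurwitz property of the nominal system is an exact criterion; the condition on the regular part remains a sufficient one. We have not determined whether the logarithm in (\ref{bounded}) is needed, whether linear growth with a small coefficient is admissible, or how much smoothness an unmatched perturbation must have.

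\end{document}
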